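# A four-point proof of the necessary condition for exact two-layered perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simple proof of the necessary condition of Zwietering, Aarts and Wessels for exact classification by a two-layered perceptron with finitely many hard limiting nodes. The condition excludes every subset that occupies one side of a hyperplane in one ball and the opposite side in another. We write down the corners of a thin rectangle and observe that each hidden node is constant along either its long sides or its short sides. The theorem follows by addition, without normalizing the network or finding points in general position. Short proofs of the same authors' sufficient condition, and of the termination of their algorithm on decomposable subsets, are also included.

**Keywords:** Classification, Two-Layered Perceptrons, Exclusive-Or

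## 1 Introduction

In [12], Zwietering, Aarts and Wessels considered whether every subset of $\mathbb{R}^N$ that is exactly classifiable by a three-layered perceptron with hard limiting nodes is also classifiable by a two-layered one. Their answer is negative, and it rests on a necessary condition that generalizes the exclusive-or obstruction [12, Theorem 3]. Since this result settles the open problem from which their paper starts, we take it as the main theorem. We prove it for arbitrary subsets, in every dimension, and without restrictions on the weights.

Where does the work in proving it lie? Not in the final contradiction, which only adds up four inequalities. It lies in finding four points whose inequalities can be added, when nothing is known about the hyperplanes of the hidden nodes. The earlier proofs known to us extract these points from the arrangement of the hyperplanes. We show that one formula, containing a small parameter, supplies them for all networks.

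The obstruction has been studied by several authors. Forms of it appear in Gibson and Cowan [8] and in Blum and Li [2]. Brightwell, Kenyon and Paugam-Moisy [4] call it the XOR-situation and treat it together with other obstructions. The argument by adjacent cells that belongs to this line of work is the simplest earlier proof we know, and it is already much shorter than the proof in [12]. We therefore compare our proof with both. More recently, Khalife, Cheng and Basu [9] separated one hidden layer from two for networks with a linear output node. That result does not cover the thresholded output considered here.

Our ingredients are classical. The final addition is the summability argument of threshold logic; see Elgot [7]. Removing a function of $c\cdot z$ by a difference or derivative orthogonal to $c$ is standard for ridge functions; see Diaconis and Shahshahani [5]. Breaking ties by powers of a small parameter is symbolic perturbation; see Edelsbrunner and Mücke [6]. Our contribution is their combination into an identity that is checked on a single node. We have not seen the theorem proved in this way.

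Section 2 fixes the notation. Section 3.1 presents the theorem and the identity, Section 3.2 makes the comparison with earlier proofs, and Section 3.3 briefly treats the sufficient condition and the algorithm of [12]. Concluding remarks and references follow. All numbered results are proved in the Appendix, without the use of any cited result.

## 2 Preliminaries

Let $\theta(\lambda)=1$ for $\lambda\ge 0$ and $\theta(\lambda)=0$ for $\lambda<0$. A *node* is a function $h(z)=\theta(c\cdot z+d)$ with $c\in\mathbb{R}^N$ and $d\in\mathbb{R}$. A two-layered perceptron (2-LP) computes $\theta\circ F$, where

$$F=b+\sum_{i=1}^{K}a_ih_i \tag{1}$$

for nodes $h_1,\dots,h_K$ and real numbers $a_1,\dots,a_K,b$. Nodes may be constant, repeated, or attached to the same hyperplane with opposite orientations. The 2-LP *classifies* the subset $\{z \mid F(z)\ge 0\}$, and $C_2$ is the collection of all subsets obtained in this way.

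We write $V^*$ for the complement of $V$ and $V^\circ$ for its interior. Balls, called spheres in [12], are open. A *pseudo-polyhedron* is an intersection of finitely many open or closed half-spaces. Iterated differences are bracketed from the right, so $V_1\setminus V_2\setminus V_3$ means $V_1\setminus(V_2\setminus V_3)$.

## 3 Main results

### 3.1 The necessary condition for the existence of an exact 2-LP

The following is Theorem 3 of [12]. The assumption made there that $V$ is a finite union of pseudo-polyhedra is not needed.

**Theorem 1** *Let $V\subseteq\mathbb{R}^N$. Suppose that a closed half-space $W$ and balls $B_1,B_2$ satisfy*

$$
\begin{aligned}
\emptyset\ne B_1\cap W^\circ&\subseteq V, &\qquad \emptyset\ne B_2\cap W^\circ&\subseteq V^*,\\
\emptyset\ne B_1\cap W^*&\subseteq V^*, &\qquad \emptyset\ne B_2\cap W^*&\subseteq V.
\end{aligned}\tag{2}
$$

*Then $V\notin C_2$.*

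We derive it from an identity that holds for every 2-LP.

**Lemma 1** *Let $p,u,v,w\in\mathbb{R}^N$, and for $t>0$ put*

$$x=p+tu+t^2v,\qquad y=p+tu+t^2w,\qquad x'=x+u,\qquad y'=y+u. \tag{3}$$

*If $F$ has the form (1), then for all sufficiently small $t>0$,*

$$F(x)+F(y')=F(y)+F(x'). \tag{4}$$

Let $H$ be the boundary of $W$. We apply the lemma with $p\in B_1\cap H$, $p+u\in B_2\cap H$, and $v=-w$ normal to $H$. The points (3) then form a thin rectangle whose corners alternate between $V$ and $V^*$; see Figure 1. For a 2-LP classifying $V$, one side of (4) would be nonnegative and the other negative.

```
   x in V   o-----------------------------o  x' in V*
            |                             |
  - - p - - | - - - - - - - - - - p+u - - | - - -  H
            |                             |
   y in V*  o-----------------------------o  y' in V
```

*Figure 1: The left side of the rectangle lies in $B_1$ and the right side in $B_2$.*

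The term $tu$ is essential. Without it, a hyperplane through $p$ could cut the left side and miss the right side, however thin the rectangle. With it, the rectangle is displaced by order $t$ while its width has order $t^2$. Any fixed hyperplane not parallel to $u$ then misses both short sides for small $t$.

For $N\ge2$, Theorem 1 separates two layers from three. Put $h_i(z)=\theta(z_i)$ and $V=\{z\mid h_1(z)=h_2(z)\}$. This subset is classified by the three-layered perceptron

$$\theta\bigl(\theta(h_1+h_2-2)+\theta(-h_1-h_2)-1\bigr).$$

It satisfies (2) with $W=\{z\mid z_2\ge0\}$ and the unit balls centred at $(1,0,\dots,0)$ and $(-1,0,\dots,0)$.

### 3.2 A comparison with the earlier proofs

Written out for Theorem 1, the argument by adjacent cells has three steps.

1. Collect the nodes whose hyperplane is $H$, and merge them, taking account of their orientations, into one weight for crossing $H$.
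2. Show that the other hyperplanes cannot cover $B_1\cap H$ or $B_2\cap H$. Near an uncovered point in each ball, obtain two cells that are separated by $H$ alone.
3. Compare the values of $F$ on the four cells. The merged weight must be both positive and negative.

In [12], the second step is an induction that constructs a nested sequence of balls. That proof also distinguishes four cases, according to how the points of $H$ are classified in the two balls.

Our proof keeps the four inequalities of the third step and dispenses with the first two. No merging is needed, because a node with hyperplane $H$ is just one of the nodes unaffected by translation along $u$. No covering argument is needed, because *any* points of $B_1\cap H$ and $B_2\cap H$ will do, however many hyperplanes pass through them. The position of one node relative to another is never considered. What remains is the fact that, for small $t>0$, a nonzero polynomial in $t$ has the sign of its lowest nonzero coefficient.

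The identity also gives more than Theorem 1. First, the rectangles are fixed before the network is chosen: under (2), every 2-LP misclassifies a corner of each sufficiently thin rectangle in the same family.

Second, it detects obstructions that open cells do not show. Let $V\subseteq\mathbb{R}^2$ consist of the points satisfying exactly one of $z_1\ge0$ and $z_2=0$. Take $p=(-1,0)$, $u=(2,0)$, $v=0$ and $w=(0,1)$. For $0<t<1/2$ we have $x,y'\in V$ and $y,x'\in V^*$, so (4) gives $V\notin C_2$. Yet $V$ does not satisfy (2). Open subsets of $V$ lie in $\{z_1>0\}$ and open subsets of $V^*$ lie in $\{z_1<0\}$, so (2) would also hold for the half-plane $\{z_1\ge0\}$, which belongs to $C_2$.

### 3.3 The sufficient condition and the decomposition algorithm

For completeness we add Corollary 1 and Theorem 6 of [12]. They are independent of Theorem 1, and we claim no new idea in their proofs.

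**Theorem 2** *If $V_1,\dots,V_l$ are pseudo-polyhedra, then $V_1\setminus\dots\setminus V_l\in C_2$.*

Iterated differences of polyhedra were proposed independently by Shonkwiler [11] and studied further by Mayoraz [10]. Our proof is the familiar representation of a decision list by geometrically decreasing weights; compare [1].

To find such a decomposition of a subset $V$, the algorithm DECAL-1 of [12] computes

$$T_0=V,\qquad V_i=\overline{\operatorname{conv}}\,T_{i-1},\qquad T_i=V_i\setminus T_{i-1}, \tag{5}$$

where $\overline{\operatorname{conv}}$ denotes the closed convex hull. It stops at the first empty $T_i$, after which all sets in (5) are empty.

**Theorem 3** *If $V=W_1\setminus\dots\setminus W_k$ for closed convex sets $W_1,\dots,W_k$, then (5) gives $T_k=\emptyset$ and $V=V_1\setminus\dots\setminus V_k$.*

The closure argument we use belongs to the theory of Hausdorff's difference chains; see Borlido et al. [3]. The further result that the computed hulls are polyhedra when $V$ is a finite union of pseudo-polyhedra [12, Theorem 7] is neither used nor reproved here.

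## 4 Concluding remarks

We obtained the necessary condition of [12] from a four-point identity for a single node. The number of hidden nodes and the positions of their hyperplanes only determine how small $t$ must be. The proof relies on the hard limiting response function and on the finiteness of the hidden layer. It does not characterize $C_2$, and we do not claim that the absence of alternating quadruples (3) is sufficient for exact classification.

## References

[1] M. Anthony, G. Brightwell and J. Shawe-Taylor, On specifying Boolean functions by labelled examples, *Discrete Applied Mathematics* 61 (1995), 1–25.

[2] E.K. Blum and L.K. Li, Approximation theory and feedforward networks, *Neural Networks* 4 (1991), 511–515.

[3] C. Borlido, M. Gehrke, A. Krebs and H. Straubing, Difference hierarchies and duality with an application to formal languages, arXiv:1812.01921.

[4] G. Brightwell, C. Kenyon and H. Paugam-Moisy, Multilayer neural networks: one or two hidden layers?, *Advances in Neural Information Processing Systems* 9 (1996), 148–154.

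[5] P. Diaconis and M. Shahshahani, On nonlinear functions of linear combinations, *SIAM Journal on Scientific and Statistical Computing* 5 (1984), 175–191.

[6] H. Edelsbrunner and E.P. Mücke, Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms, *ACM Transactions on Graphics* 9 (1990), 66–104.

[7] C.C. Elgot, Truth functions realizable by single threshold organs, *Switching Circuit Theory and Logical Design* (1961), 225–245.

[8] G.J. Gibson and C.F.N. Cowan, On the decision regions of multilayer perceptrons, *Proceedings of the IEEE* 78 (1990), 1590–1594.

[9] S. Khalife, H. Cheng and A. Basu, Neural networks with linear threshold activations: structure and algorithms, arXiv:2111.08117.

[10] E. Mayoraz, On the complexity of recognizing iterated differences of polyhedra, *Proceedings of ICANN'97*, Lecture Notes in Computer Science 1327 (1997), 475–480.

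[11] R. Shonkwiler, Separating the vertices of N-cubes by hyperplanes and its application to artificial neural networks, *IEEE Transactions on Neural Networks* 4 (1993), 343–347.

[12] P.J. Zwietering, E.H.L. Aarts and J. Wessels, *The classification capabilities of exact two-layered perceptrons*, report, Technische Universiteit Eindhoven, 1991.

## Appendix

We restate and prove the results of Section 3. The first two proofs make up the complete proof of the main theorem.

**Lemma 1** *Let $p,u,v,w\in\mathbb{R}^N$, and put $x=p+tu+t^2v$, $y=p+tu+t^2w$, $x'=x+u$, $y'=y+u$. If $F$ has the form (1), then $F(x)+F(y')=F(y)+F(x')$ for all sufficiently small $t>0$.*

**Proof**
The identity is linear in $F$ and holds for constants. Since the sum (1) is finite, it suffices to consider one node $h(z)=\theta(c\cdot z+d)$.

If $c\cdot u=0$, then $h(x)=h(x')$ and $h(y)=h(y')$, and the identity holds.

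If $c\cdot u\ne0$, then both $c\cdot x+d$ and $c\cdot y+d$ have the form

$$(c\cdot p+d)+t\,(c\cdot u)+O(t^2).$$

For small $t>0$, both have the sign of $c\cdot p+d$ if this number is nonzero, and the sign of $c\cdot u$ otherwise. Hence $h(x)=h(y)$. Replacing $p$ by $p+u$ gives $h(x')=h(y')$, and the identity holds again. ∎

**Theorem 1** *If $V\subseteq\mathbb{R}^N$ satisfies (2) for a closed half-space $W$ and balls $B_1,B_2$, then $V\notin C_2$.*

**Proof**
Each ball has points on both sides of the hyperplane $H$ bounding $W$, so by convexity it meets $H$. Take any $p\in B_1\cap H$ and $p+u\in B_2\cap H$. Let $v$ be a normal to $H$ pointing into $W$, and put $w=-v$.

Since $v\cdot u=0$, the points (3) satisfy $x,x'\in W^\circ$ and $y,y'\in W^*$. For small $t>0$ we also have $x,y\in B_1$ and $x',y'\in B_2$. Thus (2) gives $x,y'\in V$ and $y,x'\in V^*$. If $V=\{z\mid F(z)\ge0\}$ with $F$ as in (1), then

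$$F(x)+F(y')\ \ge\ 0\ >\ F(y)+F(x')$$

for all small $t>0$, contradicting Lemma 1. ∎

**Theorem 2** *If $V_1,\dots,V_l$ are pseudo-polyhedra, then $V=V_1\setminus\dots\setminus V_l\in C_2$.*

**Proof**
Put $V_{l+1}=\emptyset$, regarded as the half-space $\{z\mid 0\cdot z-1\ge0\}$. Unfolding the differences shows that $z\in V$ exactly when the least $i$ with $z\notin V_i$ is even.

List the half-spaces defining $V_1,\dots,V_{l+1}$, in this order, as $S_1,\dots,S_m$, with $S_j$ coming from $V_{i(j)}$. Define

$$F=\sum_{j=1}^m(-1)^{i(j)}\,2^{-j}\,\mathbf{1}_{S_j^*}.$$

Each indicator equals $h$ or $1-h$ for a node $h$, so $F$ has the form (1). At every $z$ the last term is nonzero, and the first nonzero term outweighs all later terms together. Hence $F(z)\ge0$ exactly when the least $i$ with $z\notin V_i$ is even. ∎

**Theorem 3** *If $V=W_1\setminus\dots\setminus W_k$ for closed convex sets $W_1,\dots,W_k$, then (5) gives $T_k=\emptyset$ and $V=V_1\setminus\dots\setminus V_k$.*

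**Proof**
We show $T_k=\emptyset$ by induction on $k$. If $k=1$, then $V_1=V$ and $T_1=\emptyset$. If $k>1$, put $Z=W_2\setminus\dots\setminus W_k$. Since $W_1$ is closed and convex and contains $V$, it contains $V_1$. Therefore

$$T_1=V_1\setminus(W_1\setminus Z)=V_1\cap Z=(V_1\cap W_2)\setminus W_3\setminus\dots\setminus W_k.$$

This is an iterated difference of $k-1$ closed convex sets, so the induction hypothesis applied to $T_1$ gives $T_k=\emptyset$.

Finally, $T_{i-1}\subseteq V_i$ gives $T_{i-1}=V_i\setminus T_i$. Substituting for $i=1,\dots,k$ yields $V=V_1\setminus\dots\setminus V_k$. ∎
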